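# Edge-colored Clustering in Hypergraphs: How Many Colorings Does Rounding Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding algorithms for MAXECC produce a random vertex coloring that satisfies each individual edge with good probability. We ask how many different colorings such a guarantee requires. Consider hypergraphs of rank $r$ with $k$ colors, in which each vertex meets at most $d$ colors, and demand that every edge be satisfied with probability $p$. For fixed $r,d,p$ we show that the number of colorings needed is $\Theta(\log\log k)$ if $p<d^{-r}$, is $\Theta(\log k)$ if $d^{-r}\le p<\frac{1}{r(d-1)+1}$, and is $k^{\Theta(1)}$ at $p=\frac1{r(d-1)+1}$, the largest value attainable for all $k$. The first exponential jump thus occurs exactly at the success probability of independent rounding. We then show that satisfying every edge at least once is asymptotically equivalent to constructing a covering array. For graphs this gives the sharp answer $(d/2+o(1))\log_2\log_2 k$, which is also the optimal time for synchronous blind rendezvous. Finally, for $p$ of order $1/(rd)$ and at least $d^{-r}$, we give upper and lower bounds whose dependence on $r$, $d$ and $k$ agrees up to a factor $O(\log r)$.

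## 1. Introduction

Edge-colored clustering (ECC) groups objects according to the types of multi-way interactions in which they take part. The input is a hypergraph $H=(V,E,\ell)$ with edge colors $\ell:E\to[k]=\{1,\dots,k\}$. A clustering is a vertex coloring $\lambda:V\to[k]$, and it *satisfies* an edge $e$ if all vertices of $e$ receive the color $\ell(e)$. In team formation (Amburg et al., 2022), for example, vertices are people, edges are teams, and colors are task types. MAXECC asks for a coloring that maximizes the weight of the satisfied edges.

The rounding algorithms for MAXECC guarantee more than a good objective value. They give a distribution over colorings under which *every* edge $e$ is satisfied with probability at least $\rho z_e$, where $z_e$ is its value in a linear program (LP). Srinivasan, Srinivasan and Wu (2026) showed that one such algorithm has $\rho=1/(r+1)$, where $r$ is the largest edge size; the earlier analysis had given a factor exponentially small in $r$. That algorithm coordinates the vertices through $k$ random thresholds and a random permutation of the colors.

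We ask how much of this randomness is necessary: **how many colorings must the distribution contain?** By the minimax theorem, this is also a question about shortlists. A list of colorings supports a distribution that satisfies each edge with probability at least $p$ exactly when, for every choice of edge weights, some coloring on the list satisfies a $p$ fraction of the weight. As $p\to0$ it becomes a scheduling question: how many rounds of task assignments are needed for every team to work at least once?

### 1.1. Prior Work

MAXECC was introduced for graphs by Angel et al. (2016), and ECC was extended to hypergraphs by Amburg et al. (2020). Crane et al. (2025) obtained $\rho=(2/\mathrm e)^r/(r+1)$. Srinivasan et al. (2026) improved this to $1/(r+1)$, and also presented the ratios $(1-\mathrm e^{-r})/r$ and $1/\lceil k/2\rceil$. In the language of combinatorial auctions, Abraham et al. (2012) had shown that the rounding of Kleinberg and Tardos (2002) achieves $\rho=1/r$. To our knowledge, the number of colorings behind such guarantees has not been studied.

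Some bounds follow from work on permutations, by letting each vertex take its first available color in a common order. A theorem of Hajnal and Spencer (Spencer, 1971) then satisfies every edge once with $2^{O(rd)}\log\log k$ colorings; see Hoşten and Morris (1999) for the case $r=d=2$. Approximately min-wise independent permutations (Broder et al., 2000) give nearly optimal probabilities with $O(\log k)$ colorings. Lower bounds for permutations, such as those of Itoh et al. (2000), do not apply to arbitrary colorings. We will see that arbitrary colorings can do substantially better.

The closest earlier work is on *blind rendezvous*. Two agents each hold $d$ of $k$ channels and hop among them on schedules that depend only on their own sets. They must meet whenever their sets intersect. Chen et al. (2014) proved that time $O(d^2\log\log k)$ suffices. Even for synchronous agents, they proved the lower bound $\Omega(\log\log k)$, and the lower bound $d^2$ when $k\ge d^{2d}$.

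### 1.2. Our Contributions

Let $d$ bound the number of distinct colors at a vertex, and put $m=r(d-1)+1$. Independent uniform choices at the vertices guarantee each edge probability $d^{-r}$. A common random order guarantees $1/m$, which is larger. We make three contributions.

**(1) Two thresholds.** We determine the growth in $k$ of the number of colorings for every fixed $p$. It jumps from $\Theta(\log\log k)$ to $\Theta(\log k)$ at $p=d^{-r}$, and to $k^{\Theta(1)}$ at $p=1/m$. In particular, an LP rounding with $o(\log k)$ possible outputs has $\rho<d^{1-r}$, which is exponentially small in the rank.

**(2) The sharp constant for satisfying every edge once.** We show that the coefficient of $\log\log k$ is exactly the growth constant of covering arrays of strength $r$ over $d$ symbols. It equals $d/2$ for graphs and is at least $d^{r-1}/2$ in general. For fixed $d$, this gives the optimal synchronous rendezvous time $(d/2+o(1))\log\log k$, improving both the upper and the lower bounds of Chen et al. in that model.

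**(3) An expander-based rounding.** We achieve $p=1/(22rd)$ with $O(r^2d\log k)$ colorings. Whenever this probability is at least $d^{-r}$ and $k$ is large, the count is optimal up to $O(\log r)$, while common orders need $\Omega(r^2d^2\log k/\log(rd))$ colorings.

*Table 1.* Number of colorings for fixed $r,d,p$ as $k\to\infty$. The middle column lists what follows directly from earlier work.

| Requirement on each edge | Earlier bounds | Ours |
|---|---|---|
| satisfied once ($r=2$) | $\Omega(\log\log k)$, $O(d^2\log\log k)$ | $(\frac d2+o(1))\log\log k$ (Theorem 3.3) |
| $0<p<d^{-r}$ | $\Omega(\log\log k)$, $O(\log k)$ | $\Theta(\log\log k)$ (Theorem 3.3) |
| $d^{-r}\le p<1/m$ | $\Omega(\log\log k)$, $O(\log k)$ | $\Theta(\log k)$ (Theorem 4.3) |
| $p=1/m$ | $\Omega(\log\log k)$, $k^{O(1)}$ | $k^{\Theta(1)}$ (Theorem 5.2) |

**Perspective.** Our lower bounds are unconditional and apply to all distributions over colorings, however they are computed. They concern guarantees that hold for all edges simultaneously; for one known weight function, a single coloring suffices.

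## 2. Preliminaries

### 2.1. Problem Definition

Throughout, $r,d\ge2$, $k\ge d$, $m=r(d-1)+1$, and $\log$ has base 2. Let $L(v)$ be the set of colors of the edges containing $v$. A *$(k,d,r)$-instance* has $k$ colors, edges of size at most $r$, and $|L(v)|\le d$ for all $v$.

Let $N_{r,d}(k,p)$ be the least $N$ such that every $(k,d,r)$-instance has a distribution on at most $N$ colorings that satisfies each edge with probability at least $p$. Let $N_{r,d}(k)$ be the least $N$ such that every such instance has $N$ colorings that together satisfy all edges.

The standard LP has variables $x_v^c\ge0$ with $\sum_cx_v^c=1$. It maximizes the weighted sum of the values $z_e=\min_{v\in e}x_v^{\ell(e)}$.

### 2.2. A Set-System Formulation

A *scheme* of size $N$ consists of a probability space $(\Omega,\mu)$ with $N$ points, all of positive mass, and a partition $(A_{S,c})_{c\in S}$ of $\Omega$ for every $d$-set $S\subseteq[k]$. Write
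$$\mathcal F_c=\{A_{S,c}:S\ni c\}.$$
It is a *$p$-scheme* if, for every $c$, any $r$ members of $\mathcal F_c$ (repetitions allowed) have an intersection of measure at least $p$. It is a *covering scheme* if these intersections are all nonempty.

The *complete instance* has the $d$-subsets of $[k]$ as its vertices. For each color $c$, every nonempty collection of at most $r$ sets containing $c$ is an edge of color $c$.

**Observation 1.** $N_{r,d}(k,p)$ is the least size of a $p$-scheme, and $N_{r,d}(k)$ is the least size of a covering scheme.

Indeed, given a scheme and an instance, extend each $L(v)$ to a $d$-set $S$. For $t\in\Omega$, let $\lambda_t(v)$ be the color $c$ with $t\in A_{S,c}$. Conversely, take colorings $\lambda_t$ of the complete instance. We may assume $\lambda_t(S)\in S$, and we set $A_{S,c}=\{t:\lambda_t(S)=c\}$.

We say that a color $c$ *shrinks* $T\subseteq\Omega$ if some $A\in\mathcal F_c$ has $\mu(A\cap T)\le\mu(T)/d$.

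**Observation 2.** In any scheme, each $T\subseteq\Omega$ is shrunk by all but at most $d-1$ colors.

This holds because, for any $d$-set $S$, the $d$ sets $A_{S,c}\cap T$ partition $T$. A similar pigeonhole step underlies the $d^2$ bound of Chen et al. (2014).

*Remark* 2.1. The complete instance has parallel edges, but simple $r$-uniform hypergraphs give the same numbers. Given $N$, take $n$ copies of each $d$-set. Make each $r$-set of copies that share a color into an edge, with a uniformly random shared color. Under any $N$ colorings, at least $n/k^N$ copies of each $d$-set are colored identically. There are $2^{O(n)}$ choices for these groups of copies. Each choice misses some edge type $(c;S_1,\dots,S_r)$ with probability $\exp(-\Omega(n^r))$. So for large $n$ there is an instance in which every choice spans every type, and the groups define a scheme.

## 3. Hashing: $\Theta(\log\log k)$ Colorings

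An $N\times M$ array over $[d]$ is a *covering array of strength $r$* if any $r$ of its columns show all $d^r$ patterns. Let $\mathrm{CAN}(r,M,d)$ be the least possible number of rows. Gargano, Körner and Vaccaro (1993) proved that for fixed $d$,
$$\mathrm{CAN}(2,M,d)=(d/2+o(1))\log M.\tag{1}$$

### 3.1. The Algorithm

Let $M=\lceil d\,\mathrm e^d\ln k\rceil$. A random map $[k]\to[d]$ is bijective on a given $d$-set with probability $d!/d^d\ge\mathrm e^{-d}$. By a union bound, there are maps $h_1,\dots,h_M$ such that every $d$-set is mapped bijectively by one of them. Algorithm 1 combines these maps with an array. It extends the two-stage construction that Chen et al. use for $r=d=2$.

---

**Algorithm 1** Hash-and-Array Rounding

**Input:** Maps $h_1,\dots,h_M$ and an array with columns $P_1,\dots,P_M:[N]\to[d]$.

**Output:** A scheme on $\Omega=[N]$ with the uniform measure.

For each $d$-set $S$:

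1. Choose $j$ such that $h_j$ is bijective on $S$.
2. For each $c\in S$, set $A_{S,c}\leftarrow\{t:P_j(t)=h_j(c)\}$.

---

**Lemma 3.1.** *Fix $r,d$. For large $k$, we have $N_{r,d}(k)\le\mathrm{CAN}(r,M,d)\le\lceil rd^r\ln(Md)\rceil$. For fixed $p<d^{-r}$, we have $N_{r,d}(k,p)=O(\log\log k)$.*

*Proof.* Every member of $\mathcal F_c$ has the form $P_j^{-1}(h_j(c))$. An intersection of $r$ members therefore prescribes one symbol in each of at most $r$ columns. Hence a covering array yields a covering scheme.

There are at most $(Md)^r$ ways to choose $r$ columns and a pattern. In a uniformly random array, a given pattern is absent with probability less than $\exp(-Nd^{-r})$. By Hoeffding's inequality, it appears in fewer than $pN$ rows with probability at most $\exp(-2N(d^{-r}-p)^2)$. Union bounds give the remaining claims. $\square$

### 3.2. Key Technical Lemma

We next show that a large covering array can be extracted from every small covering scheme. Consider partial functions $\varphi_c:X\to[d]\cup\{*\}$ for $c\in[k]$, where $*$ means undefined. A set $U\subseteq[k]$ *shatters* $Y\subseteq X$ if every map $Y\to[d]$ is the restriction of some $\varphi_c$ with $c\in U$.

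The proof below is a $d$-ary version of the disambiguation argument of Alon, Hanneke, Holzman and Moran (2021). Related notions of shattering appear in Daniely et al. (2015).

**Lemma 3.2.** *Let $|X|=n$. Suppose that for every $d$-set $S\subseteq[k]$, some $x\in X$ has $\{\varphi_c(x):c\in S\}=[d]$. Then the largest set shattered by $[k]$ has size*
$$D\ge\frac{\ln(k/(d-1))}{d\ln^2(n+1)}.$$

*Proof.* Let $s(U)$ count the sets shattered by $U$. For nonempty $U$ we have $1\le s(U)\le(n+1)^D$. Put $U_{x,i}=\{c\in U:\varphi_c(x)=i\}$. We claim that
$$\sum_{i=1}^ds(U_{x,i})\le(d-1)s(U).$$
No $U_{x,i}$ shatters a set containing $x$. Suppose that $Y\not\ni x$ is shattered by exactly $j\ge1$ of the sets $U_{x,i}$. Then $U$ shatters $Y$. If $j=d$, then $U$ also shatters $Y\cup\{x\}$. Since $d\le2(d-1)$, summing over $Y$ proves the claim. We may therefore fix, for each $U$ and $x$, a symbol $i=i(U,x)$ with $s(U_{x,i})\le(1-1/d)s(U)$.

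For a color $c$, start with $U=[k]$ and scan $X$ in a fixed order. If $\varphi_c(x)=i(U,x)$, mark $x$ and replace $U$ by $U_{x,i(U,x)}$. Otherwise leave $U$ unchanged. The color $c$ always remains in $U$, so at most $dD\ln(n+1)$ points are marked. Hence there are at most $\exp(dD\ln^2(n+1))$ possible marked sets.

The marked set determines the whole sequence of sets $U$. Suppose that $d$ colors had the same marked set, and take a point $x$ at which they show all $d$ symbols. Exactly one of them would mark $x$, a contradiction. Thus $k\le(d-1)\exp(dD\ln^2(n+1))$. $\square$

### 3.3. Analysis

**Theorem 3.3.** *Fix $r,d$. There is $\gamma>0$ such that for all large $k$,*
$$\mathrm{CAN}\Big(r,\Big\lfloor\frac{\gamma\log k}{(\log\log k)^2}\Big\rfloor,d\Big)\le N_{r,d}(k)\le\mathrm{CAN}\big(r,\lceil d\,\mathrm e^d\ln k\rceil,d\big).\tag{2}$$
*Consequently, $N_{r,d}(k)/\log\log k$ has the same lower and upper limits as $\mathrm{CAN}(r,M,d)/\log M$. In particular:*

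1. *$N_{2,d}(k)=(d/2+o(1))\log\log k$.*
2. *For general $r$, both limits lie between $d^{r-1}/2$ and $rd^r\ln2$.*
3. *$N_{r,d}(k,p)=\Theta(\log\log k)$ for every fixed $0<p<d^{-r}$.*

*Proof.* The upper bound in (2) is Lemma 3.1. For the lower bound, take a covering scheme of size $N=N_{r,d}(k)=O(\log\log k)$. Let $X$ consist of all $d^N$ maps $P:\Omega\to[d]$. Set $\varphi_c(P)=i$ if $P^{-1}(i)\in\mathcal F_c$, and $\varphi_c(P)=*$ if there is no such $i$. This is well defined because any two members of $\mathcal F_c$ intersect.

For a $d$-set $S$, numbering the parts $A_{S,c}$ gives a map $P$ at which the colors of $S$ show all $d$ symbols. Lemma 3.2 now provides a shattered set $Y$ of size $\Omega(\log k/N^2)$.

Use the maps in $Y$ as the columns of an array with rows $\Omega$. Given distinct $P_1,\dots,P_r\in Y$ and symbols $i_1,\dots,i_r$, shattering provides a color $c$ with $P_j^{-1}(i_j)\in\mathcal F_c$ for all $j$. These $r$ sets have a common point, so the array is a covering array. This proves (2).

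Both column counts in (2) tend to infinity, take every sufficiently large integer value, and have logarithm $(1+o(1))\log\log k$. This gives the statement about limits, and item 1 follows from (1).

The rows having a given symbol in the first column form a covering array of strength $r-1$ on the other columns. Hence $\mathrm{CAN}(r,M,d)\ge d\cdot\mathrm{CAN}(r-1,M-1,d)$. With (1) and Lemma 3.1, this gives item 2. Item 3 follows from item 2, Lemma 3.1, and the inequality $N_{r,d}(k,p)\ge N_{r,d}(k)$. $\square$

Let $R(k,d)$ be the synchronous rendezvous time. It is the least $T$ for which there are schedules $\sigma_S:[T]\to S$, one for each $d$-set $S\subseteq[k]$, such that $\sigma_S$ and $\sigma_{S'}$ agree at some time whenever $S\cap S'\ne\emptyset$.

**Corollary 3.4.** *For every fixed $d\ge2$, $R(k,d)=(d/2+o(1))\log\log k$.*

*Proof.* A covering scheme with $r=2$ makes two agents meet on every common channel, so $R(k,d)\le N_{2,d}(k)$.

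Conversely, take schedules of length $T=R(k,d)$ and put $A_{S,c}=\sigma_S^{-1}(c)$. For a color $c$ and a set $A\subseteq[T]$, consider the family $\{S\setminus\{c\}:c\in S,\ A_{S,c}=A\}$. Call $(c,A)$ *rich* if this family has $d$ pairwise disjoint members. Otherwise, the union of a maximal disjoint subfamily has at most $(d-1)^2$ colors and meets every member. In that case, join $c$ to each of these colors.

The resulting graph has at most $k2^T(d-1)^2$ edges. By Turán's theorem it has an independent set $U$ with $|U|\ge k/(2^{T+1}d^2)=k^{1-o(1)}$. Whenever $c\in S\subseteq U$, the pair $(c,A_{S,c})$ is rich.

Now let $S,S'\subseteq U$ both contain $c$. By richness, there is a set $S''$ with $A_{S'',c}=A_{S',c}$ and $S\cap S''=\{c\}$. The schedules of $S$ and $S''$ can meet only on $c$, so $A_{S,c}\cap A_{S',c}\ne\emptyset$. We have found a covering scheme on the colors $U$. Thus $T\ge N_{2,d}(|U|)$, and Theorem 3.3 applies. $\square$

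## 4. The Independence Threshold: $\Theta(\log k)$ Colorings

### 4.1. The Algorithm

Choose an order of the colors from a list, and give each vertex $v$ the first color of $L(v)$. An edge of color $c$ is satisfied if $c$ is first in $\bigcup_{v\in e}L(v)$, a set of size at most $m$. The following sampling bound is standard (Broder et al., 2000).

**Lemma 4.1.** *Let $p<1/m$ and $N>m\ln k/(2(1/m-p)^2)$. There are $N$ orders of $[k]$ such that, whenever $c\in W\subseteq[k]$ and $|W|\le m$, the color $c$ is first in $W$ in at least $pN$ of them.*

*Proof.* Choose the orders independently and uniformly. Apply Hoeffding's inequality to each of the at most $k^m$ pairs $(c,W)$. $\square$

### 4.2. A Lemma on Cones

For $p>d^{-r}$, the lower bound will follow from Observation 2 alone. At the threshold itself we need some geometry. The *solid angle* of a cone is the fraction of the unit ball that it contains.

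**Lemma 4.2.** *There is an absolute constant $\kappa$ with the following property. If the vectors of a set $F\subseteq\mathbb R^n$, $n\ge2$, have pairwise nonnegative inner products, then the dual cone $F^*=\{y:\langle y,f\rangle\ge0\ \forall f\in F\}$ has solid angle at least $\kappa^{-n}$.*

The bound does not depend on $|F|$. We derive it from the reverse Santaló inequality in Appendix A.

### 4.3. Analysis

**Theorem 4.3.** *Every $p$-scheme of size $N$ with $p\ge d^{-r}$ satisfies*
$$k\le(d-1)(2^N+\kappa^N).$$
*Hence $N_{r,d}(k,p)=\Theta(\log k)$ for fixed $r,d$ and fixed $d^{-r}\le p<1/m$.*

*Proof.* Let $U$ be the set of colors that shrink every subset of $\Omega$. By Observation 2, at most $(d-1)2^N$ colors lie outside $U$.

Let $c\in U$, and let $T$ be an intersection of $j\le r$ members of $\mathcal F_c$. Shrinking repeatedly with $r-j$ further members gives
$$d^{-r}\le p\le d^{-(r-j)}\mu(T).\tag{3}$$
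If $p>d^{-r}$, the case $j=0$, $T=\Omega$ shows that $U$ is empty. In general, (3) gives $\mu(A)\ge1/d$ and $\mu(A\cap B)\ge1/d^2$ for all $A,B\in\mathcal F_c$. For a $d$-set $S\subseteq U$, all $d$ parts $A_{S,c}$ therefore have measure exactly $1/d$.

We now work in the $N$-dimensional Euclidean space $L^2(\mu)$. For $c\in U$, put
$$F_c=\{\mathbf 1_{A_{S,c}}-1/d\ :\ c\in S\subseteq U\}.$$
These vectors are nonzero, and their inner products have the form $\mu(A\cap B)-1/d^2\ge0$. By Lemma 4.2, each cone $F_c^*$ has solid angle at least $\kappa^{-N}$.

An interior point of $F_c^*$ has positive inner product with every vector of $F_c$. On the other hand, every $d$-set $S\subseteq U$ satisfies
$$\sum_{c\in S}(\mathbf 1_{A_{S,c}}-1/d)=0.$$
So no point is interior to $d$ of the cones. Summing solid angles gives $|U|\kappa^{-N}\le d-1$, which proves the bound on $k$. Lemma 4.1 supplies the matching upper bound on $N_{r,d}(k,p)$. $\square$

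**Corollary 4.4.** *Fix $r\ge2$.*

1. *Let $\rho\ge d^{1-r}$. Suppose that a rounding of optimal LP solutions satisfies every edge with probability at least $\rho z_e$. Then it has $\Omega(\log(k/d))$ possible outputs on some $(k,d,r)$-instance.*
2. *For fixed $\varepsilon>0$, every feasible LP solution on a hypergraph of rank $r$ can be rounded with $O(\log k)$ colorings so that each edge is satisfied with probability at least $(z_e-\varepsilon)/r$.*

*Proof.* For item 1, take the complete instance with unit weights. Bound each $z_e$ by the average of $x_v^{\ell(e)}$ over $v\in e$, and sum over the edges. By symmetry, all variables $x_S^c$ with $c\in S$ receive the same coefficient, so the LP value is at most $|E|/d$. Thus setting $x_S^c=1/d$ for $c\in S$ is optimal. It has $z_e=1/d$ on every edge, and Theorem 4.3 applies.

For item 2, let $d=\max(2,\lceil1/\varepsilon\rceil)$. Give vertex $v$ the tokens $(c,j)$ with $1\le j\le dx_v^c$; it receives at most $d$ of them. Apply Lemma 4.1 to the $kd$ possible tokens, with $p=1/(rd)<1/m$. Each vertex takes the color of its first token, or any color if it has none.

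The vertices of $e$ share $\lfloor dz_e\rfloor$ tokens of color $\ell(e)$. If this number is positive, they hold at most $m$ tokens altogether. Each shared token comes first among these with probability at least $1/(rd)$. These events are disjoint, so $e$ is satisfied with probability at least $\lfloor dz_e\rfloor/(rd)\ge(z_e-\varepsilon)/r$. $\square$

*Remark* 4.5. Since $3^{r-1}\ge r+1$, item 1 applies to the guarantee $\rho=1/(r+1)$ of Srinivasan et al. (2026) already when each vertex meets three colors.

## 5. The Optimal Probability: $k^{\Theta(1)}$ Colorings

Fix a scheme. Choose a uniform color $c$, and independent uniform $d$-sets $S_1,S_2,\dots$ containing $c$. Put
$$W_j=\mu(A_{S_1,c}\cap\dots\cap A_{S_j,c}).$$
Let $q_{t,c}$ be the fraction of the sets $S\ni c$ with $t\in A_{S,c}$. Write $q$ for this quantity when $t\sim\mu$ and $c$ is uniform. Then $\mathbb E[W_j]=\mathbb E[q^j]$.

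The next lemma uses the counting behind Border's (1991) inequalities. For $j=2$ it is a form of the optimality of MinHash (Bavarian et al., 2020).

**Lemma 5.1.** *We have $\mathbb E[q]=1/d$, and $\mathbb E[q^j]\le\frac1{j(d-1)+1}+\frac1k$ for every $j\ge1$.*

*Proof.* Fix $t$. Each $d$-set assigns $t$ to exactly one of its colors, so $\sum_cq_{t,c}=\binom kd/\binom{k-1}{d-1}=k/d$. Put
$$b_i=\binom{k-i}{d-1}\Big/\binom{k-1}{d-1}\le\Big(\frac{k-i}{k-1}\Big)^{d-1}.$$
Exactly $\sum_{i\le a}\binom{k-i}{d-1}$ of the $d$-sets meet a given set of $a$ colors. So any $a$ of the numbers $q_{t,c}$ sum to at most $b_1+\dots+b_a$, with equality for $a=k$. By Karamata's inequality,
$$\sum_cq_{t,c}^j\le\sum_ib_i^j\le1+(k-1)\int_0^1y^{j(d-1)}\,dy.$$
Divide by $k$ and average over $t$. $\square$

**Theorem 5.2.** *Fix $r,d$. No $p$-scheme exists if $p>1/m+1/k$. At $p=1/m$,*
$$\Omega(k)\le N_{r,d}(k,1/m)\le k^m+1.$$

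*Proof.* A $p$-scheme has $p\le\mathbb E[W_r]\le1/m+1/k$, which is the first claim.

Under a uniformly random order, $c$ is first in $W$ with probability at least $1/m$ for each of the at most $k^m$ pairs $(c,W)$ of Lemma 4.1. By Carathéodory's theorem, a distribution on $k^m+1$ orders gives the same probabilities. This proves the upper bound.

For the lower bound, take a $(1/m)$-scheme of size $N$. We estimate the variance of $W_r$ in two ways. Since $0\le W_r-1/m\le1$,
$$\mathrm{Var}(W_r)\le\mathbb E[(W_r-1/m)^2]\le\mathbb E[W_r-1/m]\le1/k.\tag{4}$$

Now condition on $c,S_3,\dots,S_r$. Put $T=\bigcap_{i=3}^rA_{S_i,c}$, with $T=\Omega$ if $r=2$. Then $W_r=\langle Y_1,Y_2\rangle$, where the vectors $Y_i=\mathbf 1_{T\cap A_{S_i,c}}\in L^2(\mu)$ are independent and identically distributed. Let $y$ be their mean and $\Sigma$ their covariance operator. The conditional variance of $W_r$ is
$$2\langle y,\Sigma y\rangle+\operatorname{tr}(\Sigma^2)\ge(\operatorname{tr}\Sigma)^2/N.$$

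Here $\operatorname{tr}\Sigma=\sum_{t\in T}\mu(t)q_{t,c}(1-q_{t,c})$, and $\Pr[t\in T\mid c]=q_{t,c}^{r-2}$. We use Jensen's inequality, the bound $q-q^r\le(r-1)q(1-q)$, and Lemma 5.1 to get, for large $k$,
$$\mathbb E[\operatorname{tr}\Sigma]=\mathbb E[q^{r-1}(1-q)]\ge\big(\mathbb E[q(1-q)]\big)^{r-1}\ge\Big(\frac{1/d-1/m-1/k}{r-1}\Big)^{r-1}.$$
As $m>d$, this is at least a constant $\delta(r,d)>0$. Therefore $\mathrm{Var}(W_r)\ge\delta^2/N$, and (4) gives $N\ge\delta^2k$. $\square$

## 6. Expander Rounding: $O(r^2d\log k)$ Colorings

We now let $r$ and $d$ vary, and aim for a constant fraction of the optimal probability $1/m=\Theta(1/(rd))$.

### 6.1. The Algorithm

Each color reserves a random set of rounds. Each vertex then uses a matching to give every one of its colors almost all of that color's rounds. The idea adapts the majority scheme of Upfal and Wigderson (1987) for shared memory.

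---

**Algorithm 2** Expander Rounding

**Input:** A $(k,d,r)$-instance.

**Output:** Colorings $\lambda_t$ for $t\in\Omega$, to be used with equal probability.

1. Set $s\leftarrow\lceil2\log k\rceil$, $D\leftarrow2rs$, $Q\leftarrow11rd$, and $\Omega\leftarrow[D]\times[Q]$.
2. For each color $c$, form $\Gamma_c$ by choosing one independent uniform point from each of the $D$ rows of $\Omega$.
3. For each vertex $v$, use bipartite matching to find disjoint sets $A_{v,c}\subseteq\Gamma_c$ of size $D-s$, one for each $c\in L(v)$.
4. Set $\lambda_t(v)\leftarrow c$ for $t\in A_{v,c}$, and choose the remaining values arbitrarily.

---

### 6.2. Analysis

**Theorem 6.1.** *With probability at least $1-2/k^2$, Algorithm 2 returns $22r^2d\lceil2\log k\rceil$ colorings such that every edge is satisfied in at least a $1/(22rd)$ fraction of them.*

*Proof.* Fix $j$ colors, where $2\le j\le d$, and reveal their $Dj$ points one at a time. Each point repeats an earlier one with conditional probability at most $d/Q$. The probability of at least $sj$ repeats is therefore at most
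$$\binom{Dj}{sj}\Big(\frac dQ\Big)^{sj}\le\Big(\frac{2\mathrm e}{11}\Big)^{sj}\le k^{-2j}.$$
The sum over all such sets of colors is at most $\sum_{j\ge2}k^{-j}\le2/k^2$.

Outside this event, any $j\le d$ of the sets $\Gamma_c$ cover at least $(D-s)j$ points. By Hall's theorem, Step 3 then succeeds. Each vertex of an edge of color $c$ withholds at most $s$ rounds of $\Gamma_c$. So the edge is satisfied in at least $D-rs=D/2$ of the $DQ$ rounds. $\square$

**Theorem 6.2.** *For every $\alpha\in(0,1]$ there are $c_\alpha,C_\alpha>0$ such that, whenever $p\ge\max\{\alpha/(rd),\,d^{-r}\}$ and $k\ge(rd)^{C_\alpha}$,*
$$N_{r,d}(k,p)\ge c_\alpha\frac{r^2d\log k}{\log r}.$$

The proof is in Appendix B. By Theorem 3.3, the hypothesis $p\ge d^{-r}$ cannot be dropped.

*Remark* 6.3. Suppose that a $p$-scheme comes from a distribution on orders, as in Section 4.1. Any $r(d-1)$ colors other than $c$ can be covered by $r$ of the $d$-sets containing $c$. So $c$ precedes all of them with probability at least $p$. The same orders thus give a $p$-scheme with $r(d-1)$ in place of $r$ and $2$ in place of $d$. For $p$ as in Theorem 6.2 and large $k$, that theorem then shows that $\Omega_\alpha(r^2d^2\log k/\log(rd))$ orders are needed. In this range, Algorithm 2 saves a factor $\Omega(d/\log(rd))$ over every such method.

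## 7. Conclusion and Open Problems

The number of colorings needed for a per-edge guarantee jumps exponentially twice: at the success probability of independent choices, and at that of a common random order. We have also identified the leading constant for satisfying every edge once, and given a nearly optimal rounding for probabilities of order $1/(rd)$.

The following questions remain.

- **The rank factor:** Can the factor $\log r$ between Theorems 6.1 and 6.2 be removed?
- **The exponent:** Which power of $k$ is needed at $p=1/m$?
- **Higher rank:** What is the coefficient of $\log\log k$ in $N_{r,d}(k)$ for $r\ge3$? By Theorem 3.3, this is equivalent to the corresponding problem for covering arrays.
- **Asynchronous rendezvous:** Does Corollary 3.4 survive when the agents start at different times?

## A. Proof of Lemma 4.2

The lemma combines three standard facts, and we do not claim that it is new. Write $B^j$ for the Euclidean unit ball in dimension $j$, and $G^\circ$ for the polar of $G$.

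1. (Bourgain and Milman, 1987, in the usual form for bodies that need not be symmetric.) There is an absolute $b>0$ such that every convex body $G\subset\mathbb R^j$ with the origin in its interior satisfies $\mathrm{vol}(G)\,\mathrm{vol}(G^\circ)\ge b^{2j}\,\mathrm{vol}(B^j)^2$.
2. (Milman and Pajor, 2000.) If $G$ has its centroid at the origin, then $\mathrm{vol}(G\cap-G)\ge2^{-j}\mathrm{vol}(G)$.
3. (Faraut and Korányi, 1994, Section I.3.) Let $K$ be a closed convex cone that has nonempty interior and contains no line. Then $\Phi(u)=\int_K\exp(-\langle u,y\rangle)\,dy$ is finite and smooth on the interior of $K^*$, and tends to infinity at its boundary.

*Proof.* By Zorn's lemma, extend $F$ to a maximal set $K$ with pairwise nonnegative inner products. Then $K\subseteq K^*$, and any vector of $K^*$ could be added to $K$. Hence $K=K^*\subseteq F^*$, and $K$ is a closed convex cone. It contains no line, since $\pm y\in K$ forces $y=0$. Being self-dual, it therefore has nonempty interior. It suffices to bound the solid angle of $K$.

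By Fact 3, $\Phi$ attains a minimum over the unit vectors in the interior of $K$, say at $u$. There its gradient is parallel to $u$, and hence so is $\int_Ky\exp(-\langle u,y\rangle)\,dy$.

Let $G=\{w\in u^\perp:u+w\in K\}$. This is a convex body of dimension $n-1$, and $K$ is the cone over $u+G$. Substituting $y=s(u+w)$ shows that the component of the last integral in $u^\perp$ equals $n!\int_Gw\,dw$. So the centroid of $G$ is the origin.

By self-duality, $w\in G$ exactly when $1+\langle w,w'\rangle\ge0$ for all $w'\in G$. In other words, $G^\circ=-G$. Facts 1 and 2 now give
$$\mathrm{vol}(G\cap-G)\ge(b/2)^{n-1}\mathrm{vol}(B^{n-1}).$$

If $\pm w\in G$, then $\|w\|\le1$. The pyramid with apex $0$ and base $u+(G\cap-G)$ therefore lies in $K\cap\sqrt2B^n$. Its volume is $\mathrm{vol}(G\cap-G)/n$. Since $\mathrm{vol}(B^n)\le2\,\mathrm{vol}(B^{n-1})$, the solid angle of $K$ is at least
$$\frac{(b/2)^{n-1}}{2n\cdot2^{n/2}}\ge\kappa^{-n}$$
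for a suitable absolute constant $\kappa$. $\square$

## B. Near-Tightness of Expander Rounding

We prove Theorem 6.2. The idea of splitting a set into small pieces comes from lower bounds for cover-free families (see Füredi, 1996). Random test sets are used as in lower bounds for dispersers (Radhakrishnan and Ta-Shma, 2000).

*Proof.* Put $\beta=\alpha/2$, and let $h$ be the least positive integer with $d^h\ge28/\beta$. Thus $h=O_\alpha(1)$. If $h>r/2$, then $h\ge2$, so $d<28/\beta$ and $r<2h$. In that case $r$ and $d$ are bounded in terms of $\alpha$, and Theorem 4.3 gives the result. Assume from now on that $h\le r/2$.

Take a $p$-scheme of size $N_0$. Replace each point $t$ by $\lceil N_0\mu(t)\rceil$ copies, and use the uniform measure. This gives a scheme of size $N\le2N_0$ in which every event keeps at least half its probability. So any $r$ members of a family $\mathcal F_c$ have at least $\beta N/(rd)$ common points.

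**A small intersection.** Apply Lemma 5.1 with $j=\lfloor r/2\rfloor\ge r/3$. For $k\ge rd$, it gives $\mathbb E[W_j]\le7/(rd)$. By Markov's inequality, at least half of the colors $c$ have $\lfloor r/2\rfloor$ members of $\mathcal F_c$ whose intersection $B_c$ satisfies
$$|B_c|\le14N/(rd).\tag{5}$$

**Test sets.** Put $\varepsilon=\beta/(8r^2)$ and $u=\lceil56hN/(r^2d)\rceil$. Let $T$ contain each point of $\Omega$ independently with probability $\varepsilon$. For any $Z\subseteq\Omega$ with $|Z|\le u$, independence and Markov's inequality show that
$$Z\subseteq T\quad\text{and}\quad|T|\le|Z|+2\varepsilon N\tag{6}$$
hold with probability at least $\varepsilon^u/2$. Draw $\lceil2N\varepsilon^{-u}\rceil$ such sets. Since $2^N\mathrm e^{-N}<1$, there is a family $\mathcal T$ of at most $3N\varepsilon^{-u}$ sets that contains a set satisfying (6) for every such $Z$.

**Shrinking the pieces.** Suppose that $k>6dN\varepsilon^{-u}$. By Observation 2, some color $c$ satisfies (5) and shrinks every set in $\mathcal T$. By (6), each $Z$ with $|Z|\le u$ then has a member $A\in\mathcal F_c$ with $|Z\cap A|\le(|Z|+2\varepsilon N)/d$. Iterating, we find $h$ members of $\mathcal F_c$ that together cut $Z$ down to at most $d^{-h}|Z|+4\varepsilon N/d$ points.

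Split $B_c$ into $a=\lfloor r/(2h)\rfloor\ge r/(4h)$ pieces of size at most $u$, and cut down each piece in this way. In total we have used $\lfloor r/2\rfloor+ah\le r$ members of $\mathcal F_c$. Their intersection has size at most
$$d^{-h}\frac{14N}{rd}+\frac{4a\varepsilon N}{d}\le\frac{\beta N}{2rd}+\frac{\beta N}{4rd}<\frac{\beta N}{rd},$$
a contradiction. Hence $k\le6dN\varepsilon^{-u}$, which gives
$$\log k\le\log\frac{6dN}{\varepsilon}+\frac{56hN}{r^2d}\log\frac1\varepsilon.$$

If $N\ge r^2d\log k$, we are done. Otherwise, the first term on the right is at most $\frac12\log k$ once $k\ge(rd)^{C_\alpha}$ for a large enough $C_\alpha$. Since $h\log(1/\varepsilon)=O_\alpha(\log r)$, we conclude that $N_0\ge N/2=\Omega_\alpha(r^2d\log k/\log r)$. $\square$
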